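# Preference via Few Extensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sceptical inference of partial entrenchments that give each premise at most $k$ extensions. The rules valid for such inference are finitely axiomatizable exactly when $k\le2$. On finite languages, five postulates added to system **P** characterize the case $k=2$. In contrast, no finite set of rules valid for three extensions implies any uniform bound on the number of extensions required, even on finite languages and even if auxiliary atoms are allowed.

## 1 Introduction

A sceptical reasoner keeps several completions of a premise in view and accepts what they share. The number of these completions, or extensions, measures how undecided the reasoner is. An observer sees only the accepted conclusions. How much indecision must the observer postulate in order to explain them?

The two extreme answers are known. A connected entrenchment gives each premise at most one extension. By work of Gärdenfors and Makinson [GM94] and Georgatos [Geo96], such entrenchments generate exactly the rational relations of Lehmann and Magidor [LM92]. Georgatos [Geo99] then dropped connectivity and obtained all relations satisfying system **P** of Kraus, Lehmann and Magidor [KLM90]. He observed that different entrenchments may yield the same conclusions, and he represented each relation using as many extensions as possible.

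We ask how few will do. Let $\mathbf P_k$ be the set of rules, Horn or not, that hold whenever every premise has at most $k$ extensions. The answer changes between two and three.

- $\mathbf P_2$ is finitely axiomatizable. On a finite language, a preferential relation can be generated with at most two extensions per premise if and only if it satisfies five explicit postulates (Theorem 15, Corollary 16).
- Given any finite subset of $\mathbf P_3$ and any $k$, some preferential relation on a finite language satisfies the subset but needs more than $k$ extensions. Hence $\mathbf P_k$ is not finitely axiomatizable for any $k\ge3$ (Theorem 21, Corollary 22).

Section 2 introduces bounded entrenchment and discusses related work. Section 3 translates the problem into one about finite sets. Sections 4 and 5 prove the two results.

## 2 Bounded Entrenchment

Languages are propositional, with classical consequence $\vdash$ and closure $\mathrm{Cn}$. A language is *finite* if it has finitely many atoms.

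We recall the notions of [Geo99]. A *partial entrenchment* is a transitive relation $\le$ on sentences that includes $\vdash$, and for which $\gamma\le\alpha$ and $\gamma\le\beta$ imply $\gamma\le\alpha\land\beta$. A *filter* is a nonempty proper set of sentences closed upwards under $\le$ and under conjunction. Let $\mathcal F(\alpha)$ consist of the filters omitting $\neg\alpha$, and let $\mathcal F_{\max}(\alpha)$ consist of its maximal members. By Zorn's lemma, every member of $\mathcal F(\alpha)$ lies in a maximal one. The *extension set* of $\alpha$ is
$$e(\alpha)=\{\mathrm{Cn}(F,\alpha)\mid F\in\mathcal F_{\max}(\alpha)\}.$$
The entrenchment *generates* its maxiconsistent inference: $\alpha\mathrel{|\!\sim}_\le\beta$ iff $\beta$ belongs to every extension of $\alpha$.

**Definition 1** For $k\ge1$, a partial entrenchment is *$k$-bounded* if $|e(\alpha)|\le k$ for all $\alpha$.

The extensions may be mutually consistent, and one may include another.

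**Definition 2** A *rule* is a finite disjunction of statements $s\mathrel{|\!\sim}t$, $s\vdash t$ and their negations, where $s,t$ are Boolean combinations of schematic letters. A relation satisfies the rule if all its substitution instances hold. The set $\mathbf P_k$ consists of the rules satisfied by $\mathrel{|\!\sim}_\le$ for every $k$-bounded $\le$ on every language. A set of rules is *finitely axiomatizable* if it is satisfied by the same relations as one of its finite subsets.

We have $\mathbf P_1\supseteq\mathbf P_2\supseteq\cdots\supseteq\mathbf P$, the last inclusion by [Geo99]. The first set is the logic of rational inference. Indeed, every rational relation is generated by a connected, hence 1-bounded, entrenchment [Geo96, Geo99]. Conversely, if $F\in\mathcal F_{\max}(\alpha)$ is consistent with $\alpha\land\beta$, then $F\in\mathcal F_{\max}(\alpha\land\beta)$. When extensions are unique, this gives Rational Monotonicity.

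**Example 3** On $n$ atoms, take $\vdash$ itself as the entrenchment. It generates classical consequence and gives $\top$ exactly $2^n$ extensions. The entrenchment whose only filter is $\mathrm{Cn}(\top)$ generates the same relation and is 1-bounded.

Multiple outcomes of a partial entrenchment go back to Lindström and Rabinowicz [LR91], and Bochman [Boc01] develops a general theory of sceptical and credulous inference from families of theories. Known classes between preferential and rational inference are defined by weakening Rational Monotonicity or by restricting the ordering of worlds [Fre93, BMP97, BV21]. We know of no published treatment of $\mathbf P_k$ for $k\ge2$.

On a finite language, the representation of [Geo99] has one extension for each most normal world of the premise. Under Koshevoy's correspondence between choice functions and convex geometries [Kos99], its bound is the maximum down degree studied by Knauer and Trotter [KT23]. As Example 3 shows, minimizing over all representations is a different problem.

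Our negative result uses structures that look correct under every small test but fail as a whole. Schlechta [Sch04] argues in this way against finite characterizations of distance-based revision.

## 3 Extension Systems

Let $W$ be the set of worlds of a finite language, and identify each sentence with its set of models. A preferential relation is given by its *choice function* $f$, where $A\mathrel{|\!\sim}B$ iff $f(A)\subseteq B$. System **P** gives $f(A)\subseteq A$ and the standard properties

- **(H)** if $B\subseteq A$, then $f(A)\cap B\subseteq f(B)$;
- **(C)** if $f(A)\subseteq B\subseteq A$, then $f(B)=f(A)$.

Say that $B$ *yields to* $A$ if $f(B)\not\subseteq f(A\cup B)$. This means that some normal world of $B$ ceases to be normal once $A$ is admitted. One set *misses* another if they are disjoint.

**Lemma 4** *Let $f$ come from a preferential relation, and let $B$ yield to $A$. Then:*

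1. *$B$ yields to every superset of $A$;*
2. *$f(A)\not\subseteq B$;*
3. *some $B^*\supseteq B$ yields to $A$ and to every $\{v\}$ with $v\notin B^*$.*

*Proof.* Part 1 follows from (H). If $f(A)\subseteq B$, then $f(A\cup B)\subseteq B$ by (H), so $f(B)=f(A\cup B)$ by (C). This proves Part 2.

For Part 3, take $B^*\supseteq B$ maximal with $f(B)\subseteq f(B^*)$. By maximality, it yields to every $\{v\}$ outside it. Some $v\in A$ lies outside it, since otherwise (H) gives $f(B)\subseteq f(A\cup B)$. Now apply Part 1. ∎

The next notion abstracts the properties of maximal bases used in [Geo99, Section 3].

**Definition 5** A *$k$-system* assigns to each $A\subseteq W$ a family $\mathcal E(A)$ of at most $k$ nonempty subsets of $A$, such that, whenever $B\subseteq A$:

- **(S1)** if $E\in\mathcal E(A)$ meets $B$, then $E\cap B\in\mathcal E(B)$;
- **(S2)** if every member of $\mathcal E(A)$ meets $B$, then every member of $\mathcal E(B)$ arises in this way.

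It is a system *for* the function $A\mapsto\bigcup\mathcal E(A)$.

**Lemma 6** *If $\mathcal E$ is a system for $f$ and $B$ yields to $A$, then some member of $\mathcal E(A)$ misses $B$.*

*Proof.* By (S2), some member of $\mathcal E(A\cup B)$ misses $B$. It belongs to $\mathcal E(A)$ by (S1). ∎

**Lemma 7** *Let $\le$ be $k$-bounded, on any language, and let $\varphi_w$ $(w\in W)$ be sentences of that language. Put $\varphi_A=\bigvee_{w\in A}\varphi_w$. There is a $k$-system for*
$$g(A)=\{w\in A\mid \text{not }\varphi_A\mathrel{|\!\sim}_\le\neg\varphi_w\}.$$

*Proof.* For a filter $F$, put $S(F)=\{w\mid\neg\varphi_w\notin F\}$. Then $F\in\mathcal F(\varphi_A)$ iff $S(F)$ meets $A$. Define
$$\mathcal E(A)=\{S(F)\cap A\mid F\in\mathcal F_{\max}(\varphi_A)\}.$$
For $w\in A$, we have $\neg\varphi_w\in F$ iff $\neg\varphi_w\in\mathrm{Cn}(F,\varphi_A)$. So $\mathcal E(A)$ has at most $k$ members, and its union is $g(A)$.

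Let $B\subseteq A$. Since $\mathcal F(\varphi_B)\subseteq\mathcal F(\varphi_A)$, (S1) holds. For (S2), extend $F\in\mathcal F_{\max}(\varphi_B)$ to $F'\in\mathcal F_{\max}(\varphi_A)$. The hypothesis puts $F'$ in $\mathcal F(\varphi_B)$, so $F'=F$. ∎

In particular, suppose a $k$-bounded entrenchment generates a relation whose restriction to our finite language has choice function $f$. Letting $\varphi_w$ describe $w$ gives a $k$-system for $f$.

**Lemma 8** *Suppose the relation with choice function $f$ satisfies all rules of $\mathbf P_k$ in at most $2m$ letters. For any $A_1,\dots,A_m\subseteq W$, there is a $k$-system for a function agreeing with $f$ on these sets.*

*Proof.* Interpret letters $a_i,b_i$ as $A_i,f(A_i)$. Let $t_w$ be the conjunction of the literals in these letters that hold at $w$, and put $t_A=\bigvee_{w\in A}t_w$. Under this interpretation, for all $i$ and $w\in A_i$,
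$$t_{A_i}\mathrel{|\!\sim}\neg t_w\quad\text{iff}\quad w\notin f(A_i).$$
The rule forbidding this pattern of conditionals and non-conditionals is violated, so it is not in $\mathbf P_k$. Thus some $k$-bounded entrenchment realizes the pattern under some substitution. Apply Lemma 7 to the substituted $t_w$. ∎

Let $\mathcal S$ be a family of nonempty subsets of $W$. A member $S$ is *$A$-minimal* if it is inclusion-minimal among the members meeting $A$. We then call $S\cap A$ its *trace*.

**Lemma 9** *There is a partial entrenchment for which the extensions of each $A$ are exactly the theories of the traces of the $A$-minimal members of $\mathcal S$. Its choice function takes $A$ to the union of these traces.*

*Proof.* Put $A\le B$ iff every member of $\mathcal S$ included in $A$ is included in $B$. This is a partial entrenchment. Every set is $\le$ the union of the members it includes, so the filters are exactly the theories of nonempty unions of members. The filters in $\mathcal F_{\max}(A)$ correspond to the minimal unions meeting $A$, which are the $A$-minimal members. ∎

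**Example 10** Take distinct worlds $u_i,v_i$ for $0\le i\le k$, and let $\mathcal S$ consist of the sets $\{u_i\}$ and $\{u_i,v_i\}$. The entrenchment is $(k+1)$-bounded. Each $W\setminus\{u_i\}$ yields to $W$, so every system for its choice function has all the $\{u_i\}$ in $\mathcal E(W)$. By Lemma 8, $\mathbf P_k\ne\mathbf P_{k+1}$.

## 4 Reducing Preferential Inference to Two Extensions

With only two extensions, any normal world omitted by one must belong to the other. We name the configurations in which this can be detected from $f$ alone.

**Definition 11**

- A *part* of $A$ is a set $f(A')\cap A$, with $A'\supseteq A$, that differs from $\emptyset$ and from $f(A)$.
- A nonempty set $Z$ is *tied* if, for some $C$, we have $Z\subseteq f(C)$ and $Z$ either misses a part of $C$ or is included in a set yielding to $C$.
- The *forced sets* of $A$ are its parts, together with $f(A)$ if $f(A)$ is tied.
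- Worlds $u,v$ are *apart* if some set containing $u$ yields to $\{v\}$ and some set containing $v$ yields to $\{u\}$.

Every forced set is tied. For a part $f(A')\cap A$, take $C=A'$ and observe that $A$ yields to $A'$. Our postulates are the following.

- **(T1)** If $A$ has two distinct forced sets, then it has no others, their union is $f(A)$, and every set yielding to $A$ misses one of them.
- **(T2)** If $B$ yields to $A$ and meets a forced set $G$ of $A$, then $B\cap f(A)\subseteq G$.
- **(T3)** No tied set contains two worlds that are apart.
- **(T4)** No $f(A)$ contains three worlds that are pairwise apart.
- **(T5)** If $B,B'$ yield to $A$ and $f(A)\subseteq B\cup B'$, then $B\cap B'\cap f(A)=\emptyset$.

**Lemma 12** *If there is a 2-system $\mathcal E$ for $f$, then $f$ satisfies (T1)–(T5).*

*Proof.* By (S1), a part of $A$ is a union of some but not all members of $\mathcal E(A)$. It is therefore a member.

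A set $Z$ tied through $C$ misses one member of $\mathcal E(C)$, by the preceding observation or by Lemma 6. It lies in the other member, so $Z\in\mathcal E(Z)$. Since $\mathcal E(f(A))=\mathcal E(A)$ by (S1) and (S2), every forced set of $A$ belongs to $\mathcal E(A)$. Lemma 6 now gives (T1) and (T2).

If $u,v$ are apart, then the witnessing sets also yield to $\{u,v\}$, so $\mathcal E(\{u,v\})=\{\{u\},\{v\}\}$. By (S1), no member of any $\mathcal E(A)$ contains both worlds. This gives (T3) and (T4).

In (T5), the members missing $B$ and $B'$ are distinct. They therefore cover $f(A)$, and both miss $B\cap B'$. ∎

**Proposition 13** *If the choice function $f$ of a preferential relation on a finite language satisfies (T1)–(T5), then there is a 2-system for $f$.*

*Proof.* We define $\mathcal E(A)$ by downward induction on $|A|$, maintaining:

1. $\mathcal E(A)$ consists of at most two nonempty sets, with union $f(A)$;
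2. (S1) and (S2) hold between $A$ and its supersets;
3. every set yielding to $A$ misses a member of $\mathcal E(A)$;
4. every nonempty subset of $f(A)$ that misses a member of $\mathcal E(A)$ is tied.

Call a nonempty set $E\cap A$ *inherited* if $E\in\mathcal E(A')$ for some $A'\supsetneq A$.

*Case 1: for some $A'\supsetneq A$, all members of $\mathcal E(A')$ meet $A$.* Put
$$\mathcal E(A)=\{E\cap A\mid E\in\mathcal E(A')\}.$$
By (3) at $A'$, the set $A$ does not yield to $A'$. Hence $f(A)=f(A')\cap A$, which gives (1). Properties (3) and (4) descend from $A'$, the former by Lemma 4(1).

For (2), let $A''\supsetneq A$ and $U=A'\cup A''$. A member of $\mathcal E(U)$ missing $A''$ would be a member of $\mathcal E(A')$ missing $A$, so there is none. By (S2), every member of $\mathcal E(A'')$ is the restriction of a member of $\mathcal E(U)$. If it meets $A$, we can restrict through $A'$ instead. Thus $\mathcal E(A)$ is exactly the family of inherited sets. This proves (S1). It also shows that the definition is independent of the choice of $A'$, which proves (S2).

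*Case 2: for every $A'\supsetneq A$, some member of $\mathcal E(A')$ misses $A$.* Here (S2) is vacuous. A set inherited from $A'$ equals $f(A')\cap A$, and it is tied by (4) at $A'$. So it is a forced set of $A$. To obtain (2), it suffices to put all forced sets of $A$ into $\mathcal E(A)$.

Write $N=f(A)$. If $N=\emptyset$, nothing yields to $A$ by Lemma 4(2), and we take $\mathcal E(A)=\emptyset$. Otherwise, let $\mathcal Z$ consist of the maximal nonempty sets of the form $B\cap N$ with $B$ yielding to $A$. They are proper subsets of $N$. By Lemma 4(3), each has a witness $B$ that yields to every singleton outside $B$.

Let $Z,Z'\in\mathcal Z$ be distinct, with such witnesses $B,B'$. Choose $u\in Z\setminus Z'$ and $v\in Z'\setminus Z$. Any such $u,v$ are apart. If $x\in Z\cap Z'$, then $T=\{x,u,v\}$ has $f(T)=T$ by (H), and $B,B'$ violate (T5) at $T$. So the members of $\mathcal Z$ are disjoint, and worlds in different members are apart. By (T4), $|\mathcal Z|\le2$.

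- If $A$ has at least two forced sets, let $\mathcal E(A)$ consist of them. Then (T1) gives (1) and (3).
- Suppose $A$ has exactly one forced set $G$. If no member of $\mathcal Z$ meets $G$, take $\{G,N\}$. Otherwise, the members meeting $G$ lie inside it by (T2), and there is only one, say $Z$, by (T3). Take $\{G,N\setminus Z\}$.
- Suppose $A$ has no forced set. Take $\{N\}$, $\{N,N\setminus Z\}$ or $\{N\setminus Z,N\setminus Z'\}$, according as $\mathcal Z$ is $\emptyset$, $\{Z\}$ or $\{Z,Z'\}$.

In the last two subcases, the chosen sets cover $N$ and each member of $\mathcal Z$ misses one of them. This gives (1) and (3). Finally, each chosen set is $N$, a part of $A$, or $N\setminus B$ with $B$ yielding to $A$. This gives (4). ∎

It remains to turn the system into an entrenchment. Nested members need care, because the larger may be lost when we pass to minimal sets.

**Proposition 14** *If there is a 2-system $\mathcal E$ for the choice function $f$ of a relation on a finite language, then a 2-bounded entrenchment on the same language generates the relation.*

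*Proof.* Define *stages* inductively. The set $W$ is a stage. If $C$ is a stage and $E$ is an inclusion-minimal member of $\mathcal E(C)$, then $C\setminus E$ is a stage. Applying (S1) to the first removed set that meets $A$, we get:

> $(*)$ If $C$ is a stage and $A\not\subseteq C$, then $W\setminus C$ includes a member of $\mathcal E(A)$.

For a minimal $E\in\mathcal E(C)$, put $E^\circ=E$. For a nonminimal $E$, let $E^-\subsetneq E$ be the other member and put $E^\circ=E\setminus E^-$. The sets $E^\circ$ cover $f(C)$, and none properly includes a member of $\mathcal E(C)$.

Call $E\in\mathcal E(C)$ *new* if it is not $E'\cap C$ for any stage $C'\supsetneq C$ and $E'\in\mathcal E(C')$. We apply Lemma 9 to
$$\mathcal S=\{(W\setminus C)\cup E^\circ\mid C\text{ a stage},\ E\in\mathcal E(C)\text{ minimal or new}\}.$$
For every stage $C\ne W$, we have $W\setminus C\in\mathcal S$. So if $(W\setminus C)\cup E^\circ$ is $A$-minimal, then $A\subseteq C$. Its trace is $E^\circ\cap A$, which lies in $f(A)$ by (S1).

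*There are at most two traces on $A$.* The trace just described belongs to $\mathcal E(A)$ unless $E$ is nonminimal and $E^-$ meets $A$. Suppose this exception occurs, and take $x\in E^-\cap A$. Let $(W\setminus C')\cup D^\circ$ be any $A$-minimal member, with $D\in\mathcal E(C')$. The world $x$ belongs to $C'$ and to both members of $\mathcal E(C)$. By $(*)$, $C\subseteq C'$.

If $C'=C$, then $D^\circ$ is $E^-$ or $E^\circ$. If $C'\supsetneq C$, then, since $E$ is new, each member of $\mathcal E(C')$ intersects $C$ in $\emptyset$ or $E^-$. The same is then true of $D^\circ$. Thus every trace is $E^-\cap A$ or $E^\circ\cap A$.

*The traces cover $f(A)$.* Let $y\in f(A)$. If a stage $C\supseteq A$ has $y\notin f(C)$, then $A$ yields to $C$, and Lemma 6 supplies a smaller stage including $A$. Hence some stage $C\supseteq A$ has $y\in f(C)$. Take a maximal one, and choose $E\in\mathcal E(C)$ with $y\in E^\circ$. By maximality, $E$ is new. So $(W\setminus C)\cup E^\circ$ belongs to $\mathcal S$ and includes an $A$-minimal member $S=(W\setminus C')\cup D^\circ$. We show that $y\in S$.

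We have $\emptyset\ne S\cap C\subseteq E^\circ$. If $S\cap C$ includes a member of $\mathcal E(C)$, that member is $E^\circ$ and we are done. This happens when $C\not\subseteq C'$, by $(*)$. It also happens when $C\subseteq C'$, by (S1), unless $D$ is nonminimal and $D^-$ meets $C$.

In this remaining case, $D^-\cap C\subsetneq D\cap C$ are the two members of $\mathcal E(C)$. So $y\in D\subseteq f(C')$, and $C'=C$ by maximality. Now $E^\circ$ is one of the disjoint sets $D^-,D^\circ$, and it includes $D^\circ$. Hence $y\in D^\circ\subseteq S$. ∎

**Theorem 15** *For a preferential relation on a finite language, the following are equivalent:*

1. *it is generated by a 2-bounded partial entrenchment on that language;*
2. *it satisfies all rules of $\mathbf P_2$ in at most 26 letters;*
3. *its choice function satisfies (T1)–(T5).*

*Proof.* Statement 1 implies 2 by definition, and 3 implies 1 by Propositions 13 and 14.

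Assume 2. A violation of one of the postulates is witnessed by the values of $f$ on at most 13 sets. Indeed, an instance of yielding needs two values, a part needs two, a tied set needs at most three, and a pair of worlds that are apart needs four. The largest total is $1+3\cdot4$, for (T4). By Lemma 8, some function with a 2-system agrees with $f$ on these sets. It would exhibit the same violation, contrary to Lemma 12. ∎

**Corollary 16** *$\mathbf P_2$ is finitely axiomatizable.*

*Proof.* Modulo **P**, there are finitely many rules in 26 letters. Suppose a relation on any language satisfies **P** and those of these rules that lie in $\mathbf P_2$. Theorem 15 applies to its restriction to each finite sublanguage. Every instance of a rule lies in such a sublanguage, so the relation satisfies $\mathbf P_2$. ∎

The representation in Theorem 15 does need a finite language.

**Example 17** On atoms $p_1,p_2,\dots$, put $\psi_n=\neg p_1\land\dots\land\neg p_n$, with $\psi_0=\top$, and $\varphi_n=\psi_{n-1}\land p_n$. Let $\alpha\mathrel{|\!\sim}\beta$ hold iff both of the following do:

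- $\{\alpha\}\cup\{\neg\varphi_n\mid n\text{ odd}\}\vdash\beta$;
- $\alpha$ is inconsistent, or some consistent $\alpha\land\psi_n$ entails $\beta$.

On the first $j$ atoms, each clause is generated as in Lemma 9 by a chain of sets, and so has a 1-system. The union of the two systems is a 2-system. By Proposition 14, $\mathrel{|\!\sim}$ satisfies $\mathbf P_2$. Nevertheless, every entrenchment on this language that generates it gives $\top$ infinitely many extensions.

To see this, let $n$ be odd. Since $\neg\psi_n\mathrel{|\!\sim}\neg\varphi_n$ fails, some $F\in\mathcal F_{\max}(\neg\psi_n)$ omits $\neg\varphi_n$. For each consistent $\theta\vdash\psi_n$, extend $F$ to $F_\theta\in\mathcal F_{\max}(\neg\psi_n\lor\theta)$. We have $\neg\psi_n\lor\theta\mathrel{|\!\sim}\neg\varphi_n$, so $F_\theta\ne F$. Therefore $F_\theta$ contains $\psi_n$ and omits $\neg\theta$. It follows that $\bigcap_\theta F_\theta=\mathrm{Cn}(\psi_n)$ is a filter.

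The union of these filters over odd $n$ is a filter too, namely the complete theory of the all-false valuation. Any other maximal filter contains a sentence false in that valuation. So every maximal filter contains $\neg\varphi_n$ for all large $n$. If $e(\top)$ were finite, we would have $\top\mathrel{|\!\sim}\neg\varphi_n$ for all large $n$. This fails for every even $n$.

## 5 Three Extensions and Beyond

We first build a family of sets that needs many extensions, although any few of its members need only two. A third extension will then conceal how those few are handled.

**Definition 18** A family $\mathcal H$ of subsets of a nonempty finite set $X$ is *narrow on $X$* if there is a set of linear orders of $X$ such that:

1. each nonempty $A\subseteq X$ has at most two distinct first elements in these orders;
2. each member of $\mathcal H$, and each singleton, is a final segment of one of the orders.

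Up to reversal, condition 1 defines Arrow's single-peaked domains [Sli19]. The following elementary facts are close to the theory of totally balanced hypergraphs [Leh85]. We prove them directly.

**Lemma 19**

1. *If $\mathcal H$ is narrow on $X$ and $x\notin X$, then $\{C\cup\{x\}\mid C\in\mathcal H\}$ is narrow on $X\cup\{x\}$.*
2. *If $\mathcal H_i$ is narrow on $X_i$ for $i=1,2$, and $|X_1\cap X_2|\le1$, then $\mathcal H_1\cup\mathcal H_2$ is narrow on $X_1\cup X_2$.*

*Proof.* For Part 1, append $x$ to each order, and also take the results with their last two elements exchanged. The required final segments all occur. If $|A|\ge3$, its first element in a new order is that of $A\setminus\{x\}$ in the old one.

For Part 2, fix one of the orders $\sigma_i$ on each $X_i$, ending in the common point if there is one. Take $X_1\setminus X_2$ in the order $\sigma_1$, followed by any of the orders on $X_2$. Take also the orders obtained by exchanging the indices. Every old order is a final segment of a new one.

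A set meeting both $X_1\setminus X_2$ and $X_2\setminus X_1$ has one first element for each kind of new order. Any other set lies in some $X_i$, where every new order restricts to an old one. ∎

**Lemma 20** *For all $k\ge0$ and $m\ge2$, there are a finite set $X$ and a nonempty family $\mathcal H$ of proper subsets of $X$ such that:*

1. *every subfamily with at most $m$ members is narrow on $X$;*
2. *no assignment $\mathcal E$ of at most $k$ nonempty subsets to each $A\subseteq X$ satisfies both (S1) and the following:*

> $(\dagger)$ *If $C\in\mathcal H$ and $A\not\subseteq C$, then some member of $\mathcal E(A)$ misses $C$.*

*Proof.* We use induction on $k$. For $k=0$, take one point and $\mathcal H=\{\emptyset\}$.

Let $(X',\mathcal H')$ work for $k-1$, and put $r=|X'|+1$. We glue copies along a graph of large girth, a familiar device in graph colouring. Erdős and Sachs [ES63] proved that finite $r$-regular graphs of arbitrarily large girth exist for every $r\ge2$. Passing to a bipartite double cover, take a bipartite one of girth greater than $2m$.

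Let $X$ be one side. Regard the vertices of the other side as *lines*, each identified with its set of neighbours. A regular bipartite graph has a perfect matching, so the lines can be indexed as $L_x$ $(x\in X)$ with $x\in L_x$. Place a copy $\mathcal H_x$ of $\mathcal H'$ on $L_x\setminus\{x\}$, and put
$$\mathcal H=\{C\cup\{x\}\mid x\in X,\ C\in\mathcal H_x\}.$$

Any $m$ or fewer members come from at most $m$ lines. On each line, they form a narrow family by induction and Lemma 19(1). The incidence graph of these lines is a forest. So the lines can be listed with each meeting the union of its predecessors in at most one point. Apply Lemma 19(2) repeatedly, and then add the unused points one at a time. This proves Part 1.

Suppose $\mathcal E$ contradicts Part 2. By $(\dagger)$, $\mathcal E(X)$ is nonempty. Choose a point $x$ in one of its members. For $A\subseteq L_x\setminus\{x\}$, put
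$$\mathcal E'(A)=\{E\in\mathcal E(A\cup\{x\})\mid x\notin E\}.$$
By (S1), some member of $\mathcal E(A\cup\{x\})$ contains $x$, so $|\mathcal E'(A)|\le k-1$. The assignment $\mathcal E'$ inherits (S1). It also satisfies $(\dagger)$ for $\mathcal H_x$, by $(\dagger)$ applied to $C\cup\{x\}$ and $A\cup\{x\}$. This contradicts the induction hypothesis. ∎

*Remark.* The embedding claimed in [RR22, Theorem 4.4] would rule out such families for large $k$ and $m$. Its proof rests on Lemma 4.5 of that paper, which fails for the class $\{\emptyset,\{1,2\},\{1,2,3,4\}\}$. The enlargement constructed there contains $\{2,3,4\}$ and $\{1,2,4\}$ but not their intersection.

**Theorem 21** *For all $k\ge1$ and $m\ge2$, there is a preferential relation on a finite language such that:*

1. *it satisfies every rule of $\mathbf P_3$ with at most $m$ occurrences of $\mathrel{|\!\sim}$;*
2. *no $k$-bounded entrenchment, on this or a larger language, generates a relation that restricts to it;*
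3. *it violates some rule of $\mathbf P_k$.*

*Proof.* Take $X$ and $\mathcal H=\{C_1,\dots,C_n\}$ as constructed in Lemma 20. The $C_i$ are proper subsets covering $X$, so $n\ge2$. Add new pairs $Q_i=\{b_i,y_i\}$ for $1\le i\le n$. Let $Q$ be their union, and put $R_i=Q\setminus Q_i$. Enlarge $X\cup Q$ to the set $W$ of worlds of a finite language. We use the two lists
$$b_1,y_1,b_2,y_2,\dots,b_n,y_n\qquad\text{and}\qquad b_n,y_n,b_{n-1},y_{n-1},\dots,b_1,y_1,$$
and the sets $T_i=R_i\cup(X\setminus C_i)\cup\{y_i\}$.

Let $I\subseteq\{1,\dots,n\}$. For each $i\in I$, let $\mathcal D_i$ be a chain of nonempty sets with largest member $X\setminus C_i$. Apply Lemma 9 to the family consisting of:

- (a) the set $W\setminus Q$;
- (b) the nonempty initial segments of the two lists;
- (c) the sets $T_i$ and $R_i\cup D$, for $i\in I$ and $D\in\mathcal D_i$.

We claim that the resulting choice function does not depend on the chains:
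$$f_I(A)=(A\setminus Q)\ \cup\ \{\text{first elements of }A\cap Q\text{ in the two lists}\}\ \cup\ \{y_i\mid i\in I,\ A\cap T_i=\{y_i\}\}.$$

The set (a) includes no other member, so $A\setminus Q$ is chosen. Whenever a member meets $A$ in a single world, that world is chosen. This proves one inclusion.

For the other, an $A$-minimal initial segment has a first element as its trace. Each $R_i$ is a union of initial segments. So a set of type (c) with index $i$ can be $A$-minimal only if $A$ misses $R_i$. The trace of $R_i\cup D$ then lies in $X$. Finally, $T_i\setminus\{y_i\}$ is a member, so $T_i$ can be $A$-minimal only with trace $\{y_i\}$. This proves the claim.

Our relation is given by $f=f_{\{1,\dots,n\}}$. It is preferential because an entrenchment generates it.

*Part 1.* Consider an instance of such a rule. It has at most $m$ antecedents. For each antecedent $A$, at most one $i$ satisfies $A\cap T_i=\{y_i\}$. Let $I$ collect these indices. Then $|I|\le m$, and $f_I$ agrees with $f$ on all the antecedents. It suffices to choose the chains so that the entrenchment for $f_I$ is 3-bounded.

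The family $\{C_i\mid i\in I\}$ is narrow. Among the orders witnessing this, choose $\sigma_i$ with final segment $C_i$. Let $\mathcal D_i$ consist of the nonempty initial segments of $\sigma_i$ that miss $C_i$. On any $A\subseteq W$, the set (a) contributes at most one trace. The other sets contribute at most two, as follows.

- If $A$ meets two or more of the $Q_i$, it meets every $R_i$. Only the two lists contribute.
- If $A$ meets exactly one $Q_i$, the two lists contribute the same trace. The only possible contributors of type (c) have index $i$. They form a chain, so they give at most one trace.
- If $A$ misses $Q$, only sets $R_i\cup D$ contribute. The trace of an $A$-minimal one is the singleton of the first element of $A\cap X$ in $\sigma_i$. There are at most two such elements.

*Parts 2 and 3.* Let $A\subseteq X$ with $A\not\subseteq C_i$, and put $B=Q_i\cup C_i$. The formula for $f$ gives $y_i\in f(B)$ and $y_i\notin f(A\cup B)$. So $B$ yields to $A$. By Lemma 6, any system for $f$ satisfies $(\dagger)$ on the subsets of $X$. By Lemma 20, there is therefore no $k$-system for $f$. Part 2 follows from Lemma 7. Part 3 follows from Lemma 8, applied to all subsets of $W$. ∎

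**Corollary 22** *The set $\mathbf P_k$ is finitely axiomatizable if and only if $k\le2$. Moreover, for $k\ge3$, no set of rules $\Sigma$ with $\mathbf P_k\subseteq\Sigma\subseteq\mathbf P_3$ is finitely axiomatizable.*

*Proof.* System **P** with Rational Monotonicity axiomatizes $\mathbf P_1$, and Corollary 16 covers $\mathbf P_2$. Given a finite subset of $\Sigma$, choose $m\ge2$ bounding the number of conditionals in each of its rules. The relation of Theorem 21 satisfies this subset and violates $\Sigma$. ∎
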